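# Characterization and Efficient Approximation of the Structured Singular Value for Matrices of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

The structured singular value $\mu$ is NP-hard to compute, and its convex upper bound can be arbitrarily conservative. We show that, for non-repeated complex blocks, the cost of approximating $\mu$ is controlled by the rank of the coupling between groups of blocks. Suppose the blocks are split recursively so that each group is coupled to the rest with total rank at most $r$. This covers low-rank matrices, banded matrices and their inverses, and networks of bounded treewidth with blocks of bounded size. Given such a splitting of an $n\times n$ matrix, $\mu$ can be computed within a factor $1+\varepsilon$ in time $(n/\varepsilon)^{O(r)}$ times a polynomial in the input length. The same holds for the peak of $\mu$ over frequency. For fixed $r$, $\varepsilon$ and block size, and a matrix given in balanced compressed form, a robustness test with conservatism at most $1+\varepsilon$ takes $O(n)$ arithmetic operations. The exponent $O(r)$ is optimal under the Exponential Time Hypothesis. At $r=5$, exact computation is NP-hard, and so is approximation within any factor when the perturbations are real.

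## 1. Introduction and preliminaries

Doyle's structured singular value [1] gives the exact stability margin of a linear feedback loop with block diagonal uncertainty. Fan and Tits [2] sought a fast and reliable way to compute it for arbitrary block-structures. They expressed it as the global maximum of a smooth problem, and asked whether that maximum can be found easily. As a first step, they showed that every block can be shrunk to the rank of the matrix, and they solved the case of rank one. Here we apply a rank reduction to *groups* of blocks. This leads to approximation schemes that allow any number of blocks, allow full rank, and need no assumption on conditioning.

We write $\rho(M)$, $\overline\sigma(M)$ and $M^H$ for the spectral radius, largest singular value and conjugate transpose of $M$, and $\mathrm i$ for the imaginary unit. A block-structure $(k_1,\dots,k_m)$ with $n=\sum k_i$ is given. The set $X_\delta$ consists of the matrices $\Delta=\mathrm{diag}(\Delta_1,\dots,\Delta_m)$ with $\Delta_i\in\mathbb C^{k_i\times k_i}$ and $\overline\sigma(\Delta_i)\le\delta$. Its unitary members, for $\delta=1$, form the group $\mathcal U$. In statements about bit complexity, the data have rational real and imaginary parts and $L$ is their total length. We always take $0<\varepsilon\le 1/2$ and $r\ge1$.

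**Definition 1.1.** $\mu(M)$ is the reciprocal of the least $\delta$ for which $\det(I-\Delta M)=0$ for some $\Delta\in X_\delta$. It is $0$ if there is no such $\delta$. #

**Fact 1.1** [1]. $\mu(M)=\max_{U\in\mathcal U}\rho(UM)$. #

For $S,T\subset\{1,\dots,m\}$, let $M[S,T]$ be the submatrix with block rows in $S$ and block columns in $T$, and let $M_S=M[S,S]$.

**Definition 1.2.** The *cut rank* of $S$ is
$$c(S)=\operatorname{rank}M[S,S^c]+\operatorname{rank}M[S^c,S].$$
A *decomposition* is a binary tree of sets whose root is $\{1,\dots,m\}$, whose leaves are the singletons, and in which every inner node is the disjoint union of its two children. Its *width* is the largest cut rank of a node. The width of $M$ is the least width of a decomposition. #

This is the block version of the bi-rank-width of Kanté and Rao [3]. The function $c$ is symmetric and submodular. Hence, for fixed $r$, the algorithm of Oum and Seymour [4] finds a decomposition of width at most $r$ in polynomial time whenever one exists.

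The following matrices have small width.

- A block diagonal matrix plus a matrix of rank $b$ has width at most $2b$.
- A matrix that vanishes more than $b$ places from the diagonal has $c(S)\le4b$ for every interval $S$.
- If all $k_i\le b$ and the graph of nonzero blocks has treewidth $\tau$, the width is at most $2b(\tau+1)$. Indeed, the edges crossing a cut of a tree decomposition are covered by $\tau+1$ vertices.

Cut ranks are subadditive under sums and products of matrices, and are unchanged by inversion [5]. Thus the dense closed-loop matrices of such networks also have small width.

For general matrices, computing $\mu$ is NP-hard [6]. The diagonal scaling bound is exact for three blocks [1], for five blocks if $M$ is real [7], and for nonnegative matrices [8]. It is already inexact for a matrix of rank two with four scalar blocks [9], and its ratio to $\mu$ is unbounded [10]. A fixed number of blocks leads to a fixed number of quadratic conditions, for which there are methods such as [11]. Rank one remains the standard case with an explicit solution for any number of blocks (see [12]).

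For large networks, sparsity has been used to accelerate convex sufficient conditions [13], and quadratic constraints have been propagated through a hierarchy [14]. Value sets were propagated along a tree in [15]. Polynomial programs of bounded treewidth can be solved up to an additive violation of the constraints [16], but additive errors do not suffice for $\mu$. For example, with scalar blocks, a cyclic shift with one entry replaced by $\theta$ has width at most $2$ and $\mu=|\theta|^{1/n}$. An exponentially small change can therefore move $\mu$ from $0$ to $1/2$. We know of no earlier polynomial-time scheme that approximates $\mu$ to arbitrary relative accuracy for matrices of bounded width, even for general banded matrices.

Section 2 characterizes $\mu$ by the constant terms of certain Laurent polynomials. Section 3 computes these terms along a decomposition. Section 4 gives the linear-time test, which rests on a distortion theorem for zero-free functions. Section 5 gives lower bounds. The proofs for Sections 2 to 5 are in Appendices A to D.

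## 2. A constant-term characterization

Let $Z=\mathrm{diag}(z_1I_{k_1},\dots,z_mI_{k_m})$, where the $z_i$ are indeterminates. Let CT denote the constant term of a Laurent polynomial in them. Define $\Phi_k(M)$ by the formal series
$$\sum_{k\ge0}\Phi_k(M)\,t^k=\mathrm{CT}\ \frac1{\det(I-tM^HZMZ^{-1})}.\tag{2.1}$$

**Theorem 2.1.** For every $M$ and every block-structure, $\Phi_k(M)\ge0$. For an integer $K\ge1$, put
$$N=\binom{K+2n}{n},\qquad \mu_K(M)=\max_{K\le k<K+n}\Phi_k(M)^{1/(2k)}.$$
Then
$$N^{-3/(2K)}\mu(M)\le\mu_K(M)\le N^{3/(2K)}\mu(M).\tag{2.2}$$
In particular, some $K=O(n/\varepsilon^2)$ makes $N^{3/K}\le1+\varepsilon/2$. #

The error in (2.2) is relative and does not depend on $M$. If $Z$ is replaced by a positive matrix $D^2$, the spectral radius of $M^HZMZ^{-1}$ is $\overline\sigma(DMD^{-1})^2$. So the same matrix gives Doyle's upper bound when one minimizes over positive scalings, and gives $\mu$ itself when one averages (2.1) over unimodular scalings.

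The proof combines the estimation of a maximum over a compact group by a mean, as in Barvinok [17], with an elementary inequality of Turán type [18]. The relation between constant terms and critical values is in the spirit of [19].

## 3. Reduction of groups of blocks. Matrices of bounded width

We first record how a group of blocks communicates with the others. Part (a) below is the hierarchically semiseparable representation [20], and part (b) is a variant of a known balancing argument [21]. Call a decomposition *balanced* if $|S|\le\frac23|T|$ whenever $S$ is a grandchild of $T$.

**Proposition 3.1.** Let a decomposition of width at most $r$ be given. The following can be constructed in polynomial time.

(a) For each node $S$, a matrix $B_S$ with $a_S$ columns and a matrix $C_S$ with $b_S$ rows, where $a_S+b_S\le r$ and both numbers vanish at the root. For each inner node $S$ with children $S',S''$, matrices $P_S,Q_S,W_S$ such that
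$$M_S=\mathrm{diag}(M_{S'},M_{S''})+BW_SC,\qquad B_S=BQ_S,\qquad C_S=P_SC.\tag{3.1}$$
Here $B=\mathrm{diag}(B_{S'},B_{S''})$, $C=\mathrm{diag}(C_{S'},C_{S''})$, and the two diagonal blocks of $W_S$ are zero.

(b) A balanced decomposition of width at most $4r$. #

The matrices $M_S,B_S,C_S$ at the leaves and $P_S,Q_S,W_S$ at the inner nodes determine $M$. We call them *generators of width $r$*. For block diagonal $\Delta$, put
$$d_S=\det(I-\Delta_SM_S),\qquad F_S=C_S(I-\Delta_SM_S)^{-1}\Delta_SB_S.\tag{3.2}$$
The next algorithm replaces each group of blocks by one polynomial in $O(r)$ variables.

**Algorithm 3.1**

*Data.* $M$, a decomposition of width at most $r$, and $K$. All series in $t$ are truncated after degree $K'=2(K+n)$.

*Step 1.* Form the matrix $M^\sharp$ whose $(i,j)$ block is $\mathrm{diag}(M_{ij},M_{ji}^H)$. Its cut ranks are twice those of $M$. Compute generators for it. Let $d_S,F_S$ be given by (3.2), for $M^\sharp$ and
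$$\Delta_i=t\begin{bmatrix}0&z_i^{-1}I\\ z_iI&0\end{bmatrix}.$$

*Step 2.* At each leaf, with $x,y$ vectors of indeterminates, compute
$$G_S(t,x,y)=\mathrm{CT}\ d_S^{-1}\exp(x^TF_Sy).\tag{3.3}$$

*Step 3.* At each inner node, working upward, put $\xi=(\xi',\xi'')$ and $\eta=(\eta',\eta'')$ and compute
$$G_S=\Big[\exp\Big(\sum_{j,l}(W_S)_{jl}\frac{\partial^2}{\partial\eta_j\partial\xi_l}\Big)\,G_{S'}(t,\xi',\eta')\,G_{S''}(t,\xi'',\eta'')\Big]_{\xi=P_S^Tx,\ \eta=Q_Sy}.\tag{3.4}$$

*Step 4.* For $K\le k<K+n$, return the coefficient of $t^{2k}$ at the root. #

**Theorem 3.1.** Algorithm 3.1 returns the numbers $\Phi_k(M)$. Consequently, given $M$ and a decomposition of width at most $r$, a rational number $\hat\mu$ with
$$\mu(M)\le\hat\mu\le(1+\varepsilon)\mu(M)$$
can be computed deterministically in $(n/\varepsilon)^{O(r)}L^{O(1)}$ bit operations. The number and sizes of the blocks are arbitrary. #

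Since $\Phi_k$ is a polynomial in the entries of $M$ and their conjugates, all frequencies can be treated at once.

**Corollary 3.1.** Let $M(s)=N(s)/\chi(s)$ be proper. Suppose the polynomial matrix $N$ and the polynomial $\chi$ are given by their full lists of coefficients, and that $\chi$ has no root on the imaginary axis. Let a decomposition of width at most $r$ be given, with ranks taken over $\mathbb C(s)$. Then $\sup_{\omega\in\mathbb R}\mu(M(\mathrm i\omega))$ can be computed within a factor $1+\varepsilon$ in $(n/\varepsilon)^{O(r)}L^{O(1)}$ bit operations. #

**Remark 3.1.** Robust performance problems have an extra full block that may touch every subsystem. Its coordinates can be distributed among the leaves, with cut ranks computed accordingly. One keeps its variable $z_0$ as an indeterminate in (3.3) and (3.4), and takes the constant term in $z_0$ at the root. This multiplies the cost by a polynomial in $K'$. #

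## 4. A test in linear time

The exponent of $n$ in Theorem 3.1 grows with $r$. For fixed accuracy this can be avoided. In this section an *operation* is an arithmetic operation, a square root or a comparison of real numbers.

**Theorem 4.1.** For each $r$ there are constants $A_r$ and $\gamma_r=2^{O(r)}$ with the following property. Given generators of width $r$ on a balanced decomposition, Algorithm 4.1 below uses at most
$$A_r\Big(m\,\varepsilon^{-\gamma_r}+\sum_{i=1}^mk_i^3\Big)$$
operations. If it accepts, then $\mu(M)<1$. If it rejects, then $\mu(M)\ge1/(1+\varepsilon)$. #

The algorithm covers the value set of each group by small boxes. The difficulty is that the rest of the network might greatly amplify the covering error. The following theorem shows that a robustly stable network cannot do so.

**Theorem 4.2.** Let $g_\tau$, $0\le\tau\le1$, be a continuous path in a linear space, of dimension at most $w$, of functions holomorphic near the closed unit disc. Suppose no $g_\tau$ vanishes on that disc. Then, for $|s|<1$,
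$$\left|\,\log\left|\frac{g_1(s)\,g_0(0)}{g_0(s)\,g_1(0)}\right|\,\right|\le20w^5\log\frac{1+|s|}{1-|s|}.\tag{4.1}$$
The bound depends on the space only through $w$. #

The path is essential, as the pair $1$, $(1+s/2)^k$ shows for large $k$. Theorem 4.2 is a quantitative relative of Cartan's theorem on linear relations among zero-free functions [22]. Its proof uses the rescaling device of Bloch and Zalcman.

To obtain a space of bounded dimension, we work with minors. Let $Y$ be a variable $a_S\times b_S$ matrix. Its minors, including the empty minor $1$, form a basis of a space $\mathcal W_S$ of dimension at most $w=2^r$. For $p\in\mathcal W_S$, let $\ell(p)$ be its value at $Y=0$. Let $p_S(\Delta)$ be the function
$$Y\mapsto\det\big(I-\Delta_S(M_S+B_SYC_S)\big).$$
Then $p_S(0)=1$ and $\ell(p_S(\Delta))=d_S$.

**Proposition 4.1.** We have $p_S(\Delta)\in\mathcal W_S$. For each inner node there is a bilinear map $\beta_S:\mathcal W_{S'}\times\mathcal W_{S''}\to\mathcal W_S$, computable from the generators in $O_r(1)$ operations, such that
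$$p_S=\beta_S(p_{S'},p_{S''}),\qquad\beta_S(1,1)=1,$$
$$\ell(\beta_S(p',1))=\ell(p'),\qquad\ell(\beta_S(1,p''))=\ell(p'')$$
for all $p'\in\mathcal W_{S'}$ and $p''\in\mathcal W_{S''}$. #

Define the level of a node and its tolerances by
$$h(S)=1+\lfloor\log_{3/2}|S|\rfloor,\qquad\varepsilon_S=\frac{\varepsilon}{8h(S)^2},\qquad\Gamma_S=\Big(\frac3{\varepsilon_S}\Big)^{20w^5},\qquad\eta_S=\frac1{8w\Gamma_S^2}.$$

**Algorithm 4.1**

*Data.* Generators on a balanced decomposition, and $\varepsilon$. Treat each node $S$ after its children.

*Step 1.* If $S$ is a leaf, reject when $\overline\sigma(M_S)\ge1$. Otherwise put
$$V_S=\{p_S(\Delta)/\ell(p_S(\Delta)):\Delta\in X_1\}.$$

*Step 2.* If $S$ is an inner node, reject when $\ell(\beta_S(y',y''))=0$ for some $y',y''$ in doubled boxes of its two children. Otherwise let $V_S$ be the set of all $\beta_S(y',y'')/\ell(\beta_S(y',y''))$ with $y',y''$ in boxes of the children.

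*Step 3.* If $S$ is the root, accept.

*Step 4.* Choose points $e_j\in V_S$ that form a basis of the span of $V_S$, in which all points of $V_S$ have coordinates of modulus $O_r(1)$. The *boxes* of $S$ are those sets
$$\Big\{\sum_j(c_j+\eta_S\zeta_j)e_j:\ |\zeta_j|\le1\Big\},\qquad c_j\in\eta_S(\mathbb Z+\mathrm i\mathbb Z),$$
that meet $V_S$. A box is *doubled* by allowing $|\zeta_j|\le2$. #

Appendix C shows how to carry out each step. Applying the test to multiples of $M$ brackets $\mu(M)$ by bisection.

## 5. Complexity considerations

Three features of Theorem 3.1 are unavoidable: the exponent, the relative tolerance, and the restriction to complex perturbations.

**Theorem 5.1.** Let all blocks be scalar.

(a) Under the Exponential Time Hypothesis, no algorithm computes $\mu$ within a factor $1+\varepsilon$ for all matrices of rank at most $r$ in time $\varphi(r)(L/\varepsilon)^{o(r)}$, for any computable $\varphi$.

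(b) Deciding whether $\mu(M)\ge1$ is NP-hard, even given a decomposition of width at most $5$. Unless P = NP, the cost of approximation in this class is not polynomial in $L$ and $\log(1/\varepsilon)$.

(c) For complex $M$ with a given decomposition of width at most $5$, it is NP-hard to decide whether $\det(I-\Delta M)=0$ for some *real* diagonal $\Delta$. Hence the real structured singular value is NP-hard to approximate within any factor in this class. #

Part (c) shows that small width alone does not make the problem easy. Theorems 2.1 and 4.2 use the complex nature of the perturbations in an essential way.

Our results concern worst-case complexity. The constants, especially in Theorem 4.1, are very large, and we report no numerical experiments. We do not know whether $\gamma_r$ can be taken polynomial in $r$.

## Appendix A

**Proof of Theorem 2.1.** Fix $k$. Let $A^{(k)}$ denote the action of a matrix $A$ on the symmetric power $\mathrm{Sym}^k(\mathbb C^n)$, and put $h_k(A)=\operatorname{tr}A^{(k)}$. The map $A\mapsto A^{(k)}$ preserves products and adjoints, and
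$$\sum_kh_k(A)t^k=1/\det(I-tA).$$

The symmetric power is the orthogonal sum of the spaces
$$H_\nu=\bigotimes_i\mathrm{Sym}^{\nu_i}(\mathbb C^{k_i}),\qquad\nu_1+\dots+\nu_m=k.$$
These are irreducible representations of $\mathcal U$. They are pairwise inequivalent, since $Z$ acts on $H_\nu$ as the scalar $z^\nu$. Let $\Pi_\nu$ be the orthogonal projection on $H_\nu$, and let $T_\nu$ be the compression of $M^{(k)}$ to $H_\nu$. Then
$$h_k(M^HZMZ^{-1})=\sum_{\nu,\nu'}z^{\nu-\nu'}\|\Pi_\nu M^{(k)}\Pi_{\nu'}\|_F^2,$$
where $\|\cdot\|_F$ is the Frobenius norm. Hence
$$\Phi_k(M)=\sum_\nu\|T_\nu\|_F^2\ge0.\tag{A.1}$$
For $U\in\mathcal U$, with $U_\nu$ its unitary action on $H_\nu$,
$$h_k(UM)=\sum_\nu\operatorname{tr}(U_\nu T_\nu).\tag{A.2}$$

Now let $K\le k<K+n$. The symmetric power has dimension $\binom{n+k-1}{n-1}\le N$, so Fact 1.1 gives $|h_k(UM)|\le N\mu^k$. By Schur orthogonality for the Haar probability measure,
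$$\frac{\Phi_k}{N}\le\sum_\nu\frac{\|T_\nu\|_F^2}{\dim H_\nu}=\int_{\mathcal U}|h_k(UM)|^2\,dU\le N^2\mu^{2k}.$$
This proves the upper bound in (2.2).

For the lower bound we may assume, by homogeneity, that $\mu=1$. Choose $U$ so that the eigenvalues $\lambda_1,\dots,\lambda_n$ of $UM$ satisfy $|\lambda_j|\le|\lambda_1|=1$. Then
$$\frac1{1-\lambda_1t}=\prod_{j\ge2}(1-\lambda_jt)\ \sum_kh_k(UM)t^k.$$
The product has degree at most $n-1$, and the moduli of its coefficients add up to at most $2^{n-1}\le N$. Comparing coefficients of $t^{K+n-1}$ gives a $k$ with $K\le k<K+n$ and $|h_k(UM)|\ge1/N$. By (A.1), (A.2) and the Cauchy–Schwarz inequality, $|h_k(UM)|^2\le N\Phi_k$. Therefore $\Phi_k\ge N^{-3}$, which proves the lower bound.

The last assertion follows from $\log N\le n\log(e(K/n+2))$. #

## Appendix B

**Proof of Proposition 3.1.** (a) Take for $B_S$ a basis among the columns of $M[S,S^c]$, and for $C_S$ a basis among the rows of $M[S^c,S]$.

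A column of $M[S,S^c]$, restricted to $S'$, is a column of $M[S',S'^c]$, and similarly for $S''$. This gives $Q_S$, and the same argument for rows gives $P_S$. The columns of $M[S',S'']$ lie in the range of $B_{S'}$, and its rows lie in the row space of $C_{S''}$. So it equals $B_{S'}W'C_{S''}$ for some $W'$. Treating $M[S'',S']$ in the same way gives $W_S$.

(b) The given tree has degree at most three. Call a connected subtree a *piece*, and let its *weight* be the number of original leaves it contains. Starting from the whole tree, split each piece of weight at least two by deleting an edge, as follows.

- If at most three edges leave the piece, delete an edge that leaves at most $2/3$ of the weight on each side. Such an edge exists. Otherwise, orient every edge toward the side with more than $2/3$ of the weight. A sink is either a weightless vertex whose at most three branches each carry less than $1/3$, or an original leaf carrying more than $2/3$. Both are impossible.
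- If four edges leave the piece, delete an edge that separates two of them from the other two. The smallest subtree containing the four has two branch points, and any edge between these will do. Each part then has three outgoing edges.

Thus no piece has more than four outgoing edges, and of two consecutive splits at least one is of the first kind. Take the leaf sets of the pieces, and discard empty sets and repetitions. The result is a balanced decomposition.

The complement of each new node is a disjoint union of at most four sets, each an old node or the complement of one. Since $c$ is symmetric and subadditive, the width is at most $4r$. #

**Lemma B.1.** At an inner node, with $F=\mathrm{diag}(F_{S'},F_{S''})$,
$$d_S=d_{S'}d_{S''}\det(I-FW_S),\qquad F_S=P_S(I-FW_S)^{-1}FQ_S.$$

*Proof.* Put $M_0=\mathrm{diag}(M_{S'},M_{S''})$ and $R=(I-\Delta_SM_0)^{-1}\Delta_S$, so that $F=CRB$. By (3.1),
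$$I-\Delta_SM_S=(I-\Delta_SM_0)(I-RBW_SC).$$
Now use $\det(I-RBW_SC)=\det(I-FW_S)$ and $C(I-RBW_SC)^{-1}=(I-FW_S)^{-1}C$. #

**Proof of Theorem 3.1.** We show by induction that (3.3) holds at every node. The step is a standard Gaussian identity, which we verify.

Let $W=W_S$, and let $\mathcal D$ be the second order operator in the exponent of (3.4). Put $F_\tau=(I-\tau FW)^{-1}F$ and
$$H(\tau)=\det(I-\tau FW)^{-1}\exp(\xi^TF_\tau\eta).$$
Since $F$ is divisible by $t$, the coefficient of each power of $t$ in $H$ is a polynomial in $\tau,\xi,\eta$. From $\partial_\tau F_\tau=F_\tau WF_\tau$ we get
$$\partial_\tau H=\big(\operatorname{tr}(WF_\tau)+\xi^TF_\tau WF_\tau\eta\big)H=\mathcal DH.$$
Taylor's formula gives $H(1)=e^{\mathcal D}H(0)$.

Divide this identity by $d_{S'}d_{S''}$ and substitute $\xi=P_S^Tx$, $\eta=Q_Sy$. By Lemma B.1, the left side becomes $d_S^{-1}\exp(x^TF_Sy)$. On the right, $H(0)/(d_{S'}d_{S''})$ is a product of two factors that involve disjoint sets of the $z_i$. Its constant term is therefore $G_{S'}G_{S''}$. Since CT commutes with $\mathcal D$ and with the substitution, (3.4) computes (3.3). None of these operations lowers the degree in $t$, so truncation is harmless.

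At the root, $x$ and $y$ are empty, and
$$d_S=\det\begin{bmatrix}I&-tZ^{-1}M^H\\-tZM&I\end{bmatrix}=\det(I-t^2M^HZMZ^{-1}).$$
Hence Step 4 returns $\Phi_k(M)$.

We turn to the cost. The coefficient of $t^j$ in (3.3) has degree at most $j$ in each of $x$ and $y$. So every polynomial in Step 3 has $O(r)$ variables and degree $O(K')$, and the series for $e^{\mathcal D}$ stops after $K'+1$ terms. A merge therefore takes $K'^{\,O(r)}$ arithmetic operations. At a leaf there is only one $z_i$. The Neumann series for $F_S$ and the series $\log d_S^{-1}=\sum_j\operatorname{tr}(\Delta_SM^\sharp_S)^j/j$ give (3.3) within the same bound.

The generators have length $L^{O(1)}$. Expanding (3.3) directly by the same two series shows that, at every node, each coefficient of $G_S$ has length $(LK')^{O(1)}$. An intermediate number in a merge is a sum of products of two such coefficients, $O(K')$ generator entries and combinatorial factors. It too has length $(LK')^{O(1)}$.

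Finally, choose $K=O(n/\varepsilon^2)$ as in Theorem 2.1. Let $\hat\mu$ be $N^{3/(2K)}\mu_K(M)$, rounded upward with relative error at most $\varepsilon/4$. #

**Proof of Corollary 3.1.** By (A.1),
$$\Phi_k(M(\mathrm i\omega))=\Phi_k(N(\mathrm i\omega))\,/\,|\chi(\mathrm i\omega)|^{2k},$$
and the numerator is a real polynomial in $\omega$ of degree at most $2k\deg N$. Specializing $s$ does not increase ranks. So Algorithm 3.1 evaluates this polynomial at $2k\deg N+1$ integers, and interpolation recovers it exactly.

The supremum of a bounded nonnegative rational function of one real variable can be found to prescribed relative accuracy in polynomial time, by bisection and Sturm sequences. Since (2.2) holds at every $\omega$ with the same constants, the suprema for $K\le k<K+n$ give the result. #

## Appendix C

**Proof of Theorem 4.2.** Put $R=40w^5$ and
$$u_\tau=\frac{g_\tau'}{g_\tau}-\frac{g_0'}{g_0},\qquad b(\tau)=\max_{|s|\le1}(1-|s|^2)|u_\tau(s)|.$$
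The function $b$ is continuous, and $b(0)=0$. It suffices to prove $b(1)<R$, since integration along a radius then gives (4.1).

Suppose otherwise, and let $\tau_*$ be the first time at which $b=R$. Composing all the functions with an automorphism of the disc preserves the hypotheses and the function $b$. We may therefore assume $u_{\tau_*}(0)=R$.

For $\tau\le\tau_*$ and $|s|\le1/2$ we have $|u_\tau(s)-u_\tau(0)|\le7R/3$. The Schwarz lemma then gives $|u_\tau(s)-u_\tau(0)|\le5R|s|$.

By continuity there are $\tau_0,\dots,\tau_w\in[0,\tau_*]$ with $\operatorname{Re}u_{\tau_j}(0)=jR/w$. On the real interval $J=[-1/(20w),\,1/(20w)]$, for $i<j$,
$$\frac d{ds}\log\left|\frac{g_{\tau_j}(s)}{g_{\tau_i}(s)}\right|=\operatorname{Re}(u_{\tau_j}-u_{\tau_i})(s)\ge\frac R{2w}.\tag{C.1}$$

These $w+1$ functions satisfy a nontrivial relation $\sum_jc_jg_{\tau_j}=0$. At each point, the largest term is at most $w$ times the second largest in modulus. So for each $s\in J$ there are $i<j$ with $c_ic_j\ne0$ and
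$$\big|\log|c_jg_{\tau_j}(s)/c_ig_{\tau_i}(s)|\big|\le\log w.$$
By (C.1), a given pair satisfies this on a set of length at most $4w(\log w)/R$. There are at most $w^2$ pairs, so
$$\frac1{10w}\le\frac{4w^3\log w}{R}.$$
This says $R\le40w^4\log w$, a contradiction. #

**Proof of Proposition 4.1.** When $d_S\neq0$, the function $p_S(\Delta)$ is $d_S\det(I-F_SY)$. For any $F$, the Cauchy–Binet formula gives
$$\det(I-FY)=\sum_{|\alpha|=|\gamma|}(-1)^{|\alpha|}\det F[\alpha,\gamma]\,\det Y[\gamma,\alpha].\tag{C.2}$$
So $p_S(\Delta)\in\mathcal W_S$, and by continuity this holds for all $\Delta$.

Define $\beta_S$ on pairs of minors by
$$\beta_S\big(\det Y'[\gamma',\alpha'],\ \det Y''[\gamma'',\alpha'']\big)=\det\,(W_S+Q_SYP_S)[\gamma'\cup\gamma'',\ \alpha'\cup\alpha''].$$
The right side lies in $\mathcal W_S$ by the Laplace and Cauchy–Binet expansions.

By (3.1), adding $B_SYC_S$ to $M_S$ amounts to replacing $W_S$ by $W_S+Q_SYP_S$. Lemma B.1 therefore shows that $p_S(\Delta)$ is
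$$d_{S'}d_{S''}\det\big(I-F(W_S+Q_SYP_S)\big),\qquad F=\mathrm{diag}(F_{S'},F_{S''}).$$
Every nonzero minor of $F$ is a minor of $F_{S'}$ times a minor of $F_{S''}$. So (C.2) gives $p_S=\beta_S(p_{S'},p_{S''})$. The other identities hold because the empty minor is $1$ and the diagonal blocks of $W_S$ vanish. #

**Proof of Theorem 4.1.**

*Acceptance is correct.* Suppose the algorithm accepts, and let $\Delta\in X_1$. The boxes of a node cover $V_S$. By induction and Proposition 4.1, $d_S\ne0$ and $p_S(\Delta)/d_S\in V_S$ at every node. At the root this says $\det(I-\Delta M)\ne0$. Hence $\mu(M)<1$.

*Rejection is correct.* Suppose $\mu(M)<1/(1+\varepsilon)$, so that $\det(I-\Delta M)\ne0$ on $X_{1+\varepsilon}$. We show that no rejection occurs. The idea is to treat the covering error at a node as a new uncertain parameter, and to pay for it by slightly shrinking the parameters below that node.

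Let $\sigma_S$ be the product of $1+\varepsilon_T$ over the proper ancestors $T$ of $S$. By balance, each level occurs at most twice on a path from a leaf to the root. So the $\varepsilon_T$ on such a path add up to less than $\varepsilon/2$, and
$$(1+\varepsilon_S)\sigma_S\le1+\varepsilon.\tag{C.3}$$

At any stage, the *front* consists of the maximal treated nodes and the untreated leaves. Composing the maps $\beta$ from the front to the root gives a multilinear form $\Psi$ on the spaces $\mathcal W_T$ of the front.

To each $T$ in the front we attach a set $\mathcal K_T$, which is a product of closed unit balls of complex normed spaces. We also attach a polynomial map $\pi_T$ into $\mathcal W_T$ with $\pi_T(0)=1$. For an untreated leaf these are the unit ball of its block and $p_T$. We maintain two properties.

(i) If $T$ is treated, every point of its doubled boxes is a nonzero multiple of a point of $\pi_T(\mathcal K_T)$.

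(ii) $\Psi((\pi_T(\kappa_T))_T)\ne0$ whenever $\kappa_T\in\sigma_T\mathcal K_T$ for treated $T$ and $\kappa_T\in(1+\varepsilon)\mathcal K_T$ for untreated $T$.

Initially, (ii) is our assumption on $M$.

Let $S$ be the next node. If it is a leaf, let $(\mathcal K,\pi)$ be its current pair. Otherwise put $\mathcal K=\mathcal K_{S'}\times\mathcal K_{S''}$ and $\pi=\beta_S(\pi_{S'},\pi_{S''})$. Let $\Omega$ be the product of the ranges in (ii) over the members of the front that are disjoint from $S$. Fixing $\omega\in\Omega$ and composing up to the root defines a linear functional $\ell_\omega$ on $\mathcal W_S$. Proposition 4.1 gives $\ell_0=\ell$. By (ii), together with (C.3) for a leaf and $\sigma_{S'}=\sigma_{S''}=(1+\varepsilon_S)\sigma_S$ for an inner node,
$$\ell_\omega(\pi(\kappa))\ne0\qquad\text{for }\omega\in\Omega,\ \ \kappa\in(1+\varepsilon_S)\sigma_S\mathcal K.\tag{C.4}$$

Take $\omega=0$ in (C.4). For a leaf this gives $\overline\sigma(M_S)<1$. For an inner node, by (i), it excludes the zero sought in Step 2. So there is no rejection at $S$, and $V_S\subset\hat\pi(\mathcal K)$, where $\hat\pi=\pi/\ell(\pi)$. If $S$ is the root, we are done.

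Otherwise fix $\omega\in\Omega$ and $\kappa\in\sigma_S\mathcal K$, and consider
$$g_\tau(s)=\ell_{\tau\omega}\big(\pi(s(1+\varepsilon_S)\kappa)\big),\qquad0\le\tau\le1.$$
These polynomials are combinations of the at most $w$ coordinates of $\pi(s(1+\varepsilon_S)\kappa)$. By (C.4) they have no zeros in the closed unit disc. Theorem 4.2 at $s=1/(1+\varepsilon_S)$ gives
$$\Gamma_S^{-1}|\ell_\omega(1)|\le|\ell_\omega(\hat\pi(\kappa))|\le\Gamma_S|\ell_\omega(1)|.\tag{C.5}$$
In particular, $|\ell_\omega(e_j)|\le\Gamma_S|\ell_\omega(1)|$ for each basis point $e_j$.

Attach to $S$ the new pair
$$\mathcal K_S=\mathcal K\times\{\zeta:|\zeta_j|\le1\},\qquad\pi_S(\kappa,\zeta)=\pi(\kappa)+3\eta_S\,\ell(\pi(\kappa))\sum_j\zeta_je_j.$$
A point of a doubled box differs from some point of $V_S$ by at most $3\eta_S$ in each coordinate, so (i) holds. For $(\kappa,\zeta)\in\sigma_S\mathcal K_S$, (C.5) and $\sigma_S\le2$ give
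$$\frac{|\ell_\omega(\pi_S(\kappa,\zeta))|}{|\ell(\pi(\kappa))|}\ge|\ell_\omega(1)|\,\big(\Gamma_S^{-1}-6w\eta_S\Gamma_S\big)>0.$$
So (ii) holds, and the induction is complete.

*Choice of the basis.* We find a finite sample of $V_S$ such that every point of $V_S$ is a combination of sample points, with coefficients of total modulus $O_r(1)$. We then choose from the sample a basis of its span that has maximal volume. By Cramer's rule, all sample points have coordinates of modulus at most one in this basis. It therefore meets the requirement of Step 4.

At an inner node, parametrize a pair of boxes of the children by $\zeta$ in a unit polydisc of dimension at most $2w$. Write $y(\zeta)$ for the value of $\beta_S$, and $d(\zeta)=\ell(y(\zeta))$. The polynomial $d$ has degree at most two and, by Step 2, no zero in the doubled polydisc. Factoring $s\mapsto d(s\zeta)$ gives
$$1/4\le|d(\zeta)/d(0)|\le9/4$$
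on the unit polydisc. Also $y$ is affine in each coordinate of $\zeta$. Interpolation at the points $v$ with coordinates in $\{0,1\}$ thus writes $y(\zeta)/d(\zeta)$ as a combination of the $y(v)/d(v)$, with coefficients of total modulus at most $9^{w+1}$. These points, over all pairs of boxes, form the sample.

At a leaf, write $A=M_S$, so $\overline\sigma(A)<1$. A matrix $R$ has the form $(I-\Delta A)^{-1}\Delta$ with $\overline\sigma(\Delta)\le1$ exactly when $R^HR\preceq(I+AR)^H(I+AR)$. With $R_0=(I-A^HA)^{-1}A^H$, this reads
$$(R-R_0)^H(I-A^HA)(R-R_0)\preceq(I-AA^H)^{-1}.$$
Hence $F_S$ ranges over the matrices $C_SR_0B_S+R_1ER_2^H$, where $E$ is a $b_S\times a_S$ contraction and $R_1,R_2$ are square matrices with
$$R_1R_1^H=C_S(I-A^HA)^{-1}C_S^H,\qquad R_2R_2^H=B_S^H(I-AA^H)^{-1}B_S.$$
Cholesky factorization gives these matrices, and decides the test of Step 1, in $O_r(k_i^3)$ operations. The function $\det(I-F_SY)$ is affine in each entry of $E$. So the matrices $E$ with entries in $\{0,1/r\}$, which are contractions, give a suitable sample.

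*Cost.* A node has $O_r(\eta_S^{-2w})$ candidate boxes. The test of Step 2 for one pair of boxes is an existential sentence over the reals. So is the test whether a candidate meets the image of one pair of boxes, or meets the set $V_S$ of a leaf. The form of these sentences depends only on $r$. By Tarski's quantifier elimination, each is decided in $O_r(1)$ operations.

The children of $S$ have tolerances at least as large as those of $S$. So the work at $S$, including exhaustive search for the basis, is $O_r(\eta_S^{-O(w^2)})=O_r(\varepsilon_S^{-\gamma_r})$ with $\gamma_r=O(w^7)$, apart from the factorizations at the leaves.

Each block lies in at most two nodes of level $h$, so there are at most $2m(2/3)^{h-1}$ such nodes. The total is
$$O_r\Big(\sum_{h\ge1}m(2/3)^{h}(8h^2/\varepsilon)^{\gamma_r}\Big)=O_r(m\varepsilon^{-\gamma_r}).$$
Adding the factorizations gives the stated bound. #

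## Appendix D

For a rectangular matrix $A$, let
$$M(A)=\begin{bmatrix}0&A\\ \mathbf 1\mathbf 1^T&0\end{bmatrix},$$
where $\mathbf 1\mathbf 1^T$ is an all-ones matrix. For $\Delta=\mathrm{diag}(u,z)$ we have $\det(I-\Delta M(A))=1-u^TAz$. Hence, with scalar blocks,
$$\mu(M(A))^2=\nu(A):=\max_{|z_j|=1}\|Az\|_1.\tag{D.1}$$

**Proof of Theorem 5.1(a).** Under the Exponential Time Hypothesis, the existence of an $h$-clique in a graph on $N$ vertices cannot be decided in time $\varphi(h)N^{o(h)}$ [23].

Given a graph on $\{1,\dots,N\}$, put $a_v=v+2Nv^2$ and $q=8N^3$. Two differences $a_u-a_v$ that are congruent modulo $q$ are equal. Such a difference determines $u-v$, by reduction modulo $2N$. If $u\ne v$, it then determines $u+v$.

For each of the $H=\binom{h+1}2$ pairs $0\le j<i\le h$, define a set of integers:
$$E_{i0}=\{a_v\},\qquad E_{ij}=\{a_u-a_v:\ u,v\text{ adjacent}\}\quad(j\ge1).$$
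Let $P_{ij}(\theta)$ equal $\cos^4(q\theta)$ if $\theta$ is within $\pi/(2q)$ of $(2\pi/q)E_{ij}$ modulo $2\pi$, and $0$ otherwise. This function is three times continuously differentiable. Put
$$P(\theta_0,\dots,\theta_h)=\sum_{j<i}P_{ij}(\theta_i-\theta_j).$$

A clique $v_1,\dots,v_h$ gives $P=H$ at $\theta_0=0$, $\theta_i=2\pi a_{v_i}/q$. Conversely, suppose all terms of $P$ are positive. Then each $q(\theta_i-\theta_j)/2\pi$ is within $1/4$ of $E_{ij}$ modulo $q$. The terms with $j=0$ select vertices $v_i$. For $j\ge1$, the integer $a_{v_i}-a_{v_j}$ is then within $3/4$ of $E_{ij}$ modulo $q$. It therefore belongs to $E_{ij}$, and $v_i,v_j$ are adjacent. Thus $\max P=H$ if there is an $h$-clique, and $\max P\le H-1$ otherwise.

The periodic function $g(\theta)=|1-e^{\mathrm i\theta}|$ has integral $8$ and satisfies $g''+g/4=2\delta_0$ in the sense of distributions. Put
$$f_{ij}=2q^2+\tfrac12(P_{ij}''+P_{ij}/4).$$
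This is nonnegative because $P_{ij}''\ge-4q^2$. For $z_i=e^{\mathrm i\theta_i}$,
$$\int_0^{2\pi}f_{ij}(\phi)\,|z_i-e^{\mathrm i\phi}z_j|\,d\phi=16q^2+P_{ij}(\theta_i-\theta_j).$$
The integrand has Lipschitz constant $O(q^3)$. Replace each integral by a Riemann sum with $O(Hq^3)$ terms, and round the coefficients to $O(\log N)$ bits. This gives a matrix $A$ with $h+1$ columns and $N^{O(1)}$ rows such that
$$|\nu(A)-16q^2H-\max P|\le1/4.$$
The rank of $M(A)$ is at most $h+2$. By (D.1), approximating $\mu(M(A))$ with $1/\varepsilon=N^{O(1)}$ decides the clique problem. #

**Proof of Theorem 5.1(b).** We reduce from the NP-complete problem PARTITION. Given positive integers $a_1,\dots,a_N$, with $N\ge3$ and sum $T$, it asks whether $\sum\pm a_j=0$ for some choice of signs.

Put $\alpha_j=a_j/T$ and $z_0=z_N$. Let $A$ be the matrix of the $2N$ linear forms
$$(z_j-z_{j-1})\sin\alpha_j,\qquad(z_j+z_{j-1})\cos\alpha_j.$$
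For unimodular $z$, write $z_j/z_{j-1}=e^{\mathrm i\theta_j}$ with $|\theta_j|\le\pi$. Then
$$\|Az\|_1=\sum_j2\cos(|\theta_j|/2-\alpha_j),$$
and the only constraint is $\sum\theta_j/2\in\pi\mathbb Z$.

If a partition exists, $\nu(A)=2N$. Otherwise every sum $\sum\pm\alpha_j$ is at distance at least $1/T$ from $\pi\mathbb Z$. Then some $|\theta_j|/2$ differs from $\alpha_j$ by at least $1/(NT)$, so
$$\nu(A)\le2N-\delta,\qquad\delta=1/(2N^2T^2).$$

Round the nonzero entries of $A$ to rationals, with total absolute error at most $\delta/8$. Choose $\lambda\in\{2N-\delta/2,\ 2N-\delta/4\}$ with $\lambda\ne\mathbf 1^TA\mathbf 1$, and let $M=M(A/\lambda)$. By (D.1), $\mu(M)>1$ if a partition exists and $\mu(M)<1$ otherwise. In both cases $|\mu(M)^2-1|\ge\delta/(16N)$, so polynomially many digits of $\mu(M)$ decide the instance.

Order the coordinates as $z_1$, the first pair of rows, $z_2$, the second pair of rows, and so on. Take the decomposition whose nodes are the initial segments and the singletons. Singletons have cut rank at most $2$. For an initial segment, the rows of $A$ inside it use at most one variable outside it. The rows outside it use at most two variables inside it. The all-ones block adds at most one to each of the two ranks. So the width is at most $5$. #

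**Proof of Theorem 5.1(c).** Take $A,\lambda,M$ from the preceding proof. By the choice of $\lambda$, the matrix $I-M$ is invertible. Put
$$\tilde M=\mathrm i(I+M)(I-M)^{-1}=2\mathrm i(I-M)^{-1}-\mathrm iI.$$
Inversion preserves cut ranks [5], so the same decomposition has width at most $5$ for $\tilde M$.

For real diagonal $\Delta$, let $U=(I-\mathrm i\Delta)^{-1}(I+\mathrm i\Delta)$. Then
$$(I-\mathrm i\Delta)(I-UM)=(I-\Delta\tilde M)(I-M),$$
and $U$ ranges over the diagonal unitary matrices with no entry $-1$. So $I-\Delta\tilde M$ is singular for some real $\Delta$ exactly when $u^TAz=\lambda$ for some unimodular vectors $u,z$ with no entry $-1$.

If there is no partition, this is impossible because $\nu(A)<\lambda$. If there is one, the maximum of $|u^TAz|$ on the torus exceeds $\lambda$. Its root mean square is
$$\|A\|_F\le\sqrt{2N}+\delta/8<\lambda.$$
The torus is connected, so $|u^TAz|=\lambda$ at some point, and rotating $u$ gives $u^TAz=\lambda$. Finally, replace $(u,z)$ by $(e^{\mathrm i\phi}u,e^{-\mathrm i\phi}z)$. This preserves the equation, and for all but finitely many $\phi$ modulo $2\pi$ no entry equals $-1$. #

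## References

[1] J.C. Doyle, "Analysis of Feedback Systems with Structured Uncertainties," *IEE Proceedings D* 129, pp. 242-250 (1982).

[2] M.K.H. Fan and A.L. Tits, "Characterization and Efficient Computation of the Structured Singular Value," Report TR-85-2, University of Maryland; *IEEE Trans. Automatic Control* 31 (1986).

[3] M.M. Kanté and M. Rao, "The Rank-Width of Edge-Coloured Graphs," *Theory of Computing Systems* 52 (2013).

[4] S. Oum and P. Seymour, "Testing Branch-Width," *J. Combinatorial Theory B* 97 (2007).

[5] M. Fiedler and T.L. Markham, "Completing a Matrix when Certain Entries of its Inverse are Specified," *Linear Algebra Appl.* 74 (1986).

[6] O. Toker and H. Özbay, "On the Complexity of Purely Complex μ Computation and Related Problems in Multidimensional Systems," *IEEE Trans. Automatic Control* 43 (1998).

[7] O. Troeng, "Five-Full-Block Structured Singular Values of Real Matrices Equal Their Upper Bounds," arXiv:2007.05222.

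[8] M. Colombino and R.S. Smith, "A Convex Characterization of Robust Stability for Positive and Positively Dominated Linear Systems," *IEEE Trans. Automatic Control* 61 (2016).

[9] A. Packard and J. Doyle, "The Complex Structured Singular Value," *Automatica* 29, pp. 71-109 (1993).

[10] S. Treil, "The Gap between Complex Structured Singular Value μ and its Upper Bound is Infinite," preprint.

[11] A. Barvinok, "Feasibility Testing for Systems of Real Quadratic Equations," *Discrete Comput. Geom.* 10 (1993).

[12] T. Mushtaq, P. Seiler and M.S. Hemati, "Exact Solution for the Rank-One Structured Singular Value with Repeated Complex Full-Block Uncertainty," arXiv:2307.02069.

[13] M.S. Andersen, S. Khoshfetrat Pakazad, A. Hansson and A. Rantzer, "Robust Stability Analysis of Sparsely Interconnected Uncertain Systems," arXiv:1311.2602.

[14] K. Laib, A. Korniienko, G. Scorletti and F. Morel, "Hierarchical Performance Analysis of Uncertain Large Scale Systems," GT MOSAR meeting, Grenoble (2015).

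[15] B.R. Barmish, J. Ackermann and H. Hu, "The Tree Structured Decomposition: A New Approach to Robust Stability Analysis," *Proc. Conf. on Information Sciences and Systems*, Princeton (1990).

[16] D. Bienstock and G. Muñoz, "LP Formulations for Polynomial Optimization Problems," *SIAM J. Optimization* 28 (2018).

[17] A. Barvinok, "Estimating $L^\infty$ Norms by $L^{2k}$ Norms for Functions on Orbits," *Found. Comput. Math.* 2 (2002).

[18] P. Turán, *On a New Method of Analysis and its Applications*, Wiley (1984).

[19] J.J. Duistermaat and W. van der Kallen, "Constant Terms in Powers of a Laurent Polynomial," *Indag. Math.* 9 (1998).

[20] S. Chandrasekaran, M. Gu and T. Pals, "A Fast ULV Decomposition Solver for Hierarchically Semiseparable Representations," *SIAM J. Matrix Anal. Appl.* 28 (2006).

[21] B. Courcelle and M.M. Kanté, "Graph Operations Characterizing Rank-Width and Balanced Graph Expressions," *Proc. WG 2007*, Springer.

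[22] H. Cartan, "Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications," *Ann. Sci. École Norm. Sup.* 45 (1928).

[23] J. Chen, X. Huang, I.A. Kanj and G. Xia, "Strong Computational Lower Bounds via Parameterized Complexity," *J. Comput. System Sci.* 72 (2006).
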